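# A Short Proof of an Almost Sure Invariance Principle for Linear Stochastic Adaptive Algorithms

Claude

*Autonomous unpublished manuscript*

In 1996, Kouritzin$^{(4)}$ showed that almost sure invariance principles pass from the data of the algorithm

$$h_{k+1}=h_k+\frac1k(b_k-A_kh_k)\qquad\text{for}\quad k=1,2,3,\ldots \tag{1}$$

to its iterates. The matrices $A_k$ are symmetric and positive semi-definite, and their limiting average has smallest eigenvalue $\lambda>\frac12$. The centered partial sums of the data lie within $O(t^{1/2-\gamma})$ of a Gauss–Markov process from a class that includes Brownian motion. The conclusion is that, for a certain Gaussian process $Y$ and some $\delta>0$,

$$\big|\lfloor t\rfloor(h_{\lfloor t\rfloor+1}-h_*)-Y_t\big|\ll t^{1/2-\delta}\qquad\text{a.s.} \tag{2}$$

where $h_*$ is the limit of the iterates. This note gives a short, self-contained proof. Apart from elementary bounds on the increments of the Gauss–Markov process, the argument is deterministic, and a single inequality yields both the stability of the algorithm and Eq. (2). The proof covers every $\delta\le\gamma$ with $0<\delta<\min\{\frac16,\lambda-\frac12\}$, whereas the original proof requires $\delta\le\gamma/8$.

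**KEY WORDS:** Strong approximation; stochastic approximation; adaptive filtering; Gauss–Markov processes.

## 1. INTRODUCTION

The procedure of Robbins and Monro,$^{(7)}$ applied to a linear equation $A_*h=b_*$ whose coefficients are observed with noise, becomes the adaptive filtering algorithm

$$h_{k+1}=h_k+\frac1k(b_k-A_kh_k)\qquad\text{for}\quad k=1,2,3,\ldots \tag{1.1}$$

When $A_k$ is constant or convergent, invariance principles for Eq. (1.1) go back to Walk,$^{(10)}$ Ruppert$^{(8)}$ and Berger.$^{(1)}$ In filtering problems, however, only the averages of $A_k$ converge. Heunis$^{(3)}$ treated this case for stationary mixing data. Walk$^{(11)}$ and, independently, Kouritzin$^{(4)}$ instead took invariance principles for the data as the hypothesis. Walk obtained a loglog invariance principle with Brownian limits, while Kouritzin obtained a polynomial error term and allowed more general Gauss–Markov limits. Berger$^{(2)}$ also proved a transfer theorem with a rate. Almost sure convergence rates were later transferred from data to iterates by Tadić$^{(9)}$ and by Kouritzin and Sadeghi.$^{(5)}$

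Our subject is Theorem 1 of Ref. 4. The original proof first treats an auxiliary algorithm with $A_k$ replaced by $A_*$, using estimates for matrix products and a stochastic Fubini theorem. It then compares the two algorithms by an induction on the rate of convergence, which relies on an exponential maximal inequality for weighted Gaussian sums.

We need none of these steps. With $v_k=h_k-h_*$, the rescaled error $nv_{n+1}$ satisfies the same linear integral equation as the approximating process, up to a perturbation whose only troublesome term is

$$R_n=\sum_{k\le n}(A_k-A_*)v_k .$$

Cutting this sum at the perfect cubes gives $|R_n|\ll N_nn^{1/2-\delta}$, where $N_n$ is essentially the running maximum of $k^{1/3}|v_k|$. The approximation error therefore obeys the same bound. That bound forces $N_n$ to stay bounded, and the theorem follows.

Several ingredients are borrowed. Freezing $v_k$ on polynomially growing blocks, and using semi-definiteness to control $\sum\|A_k\|$, both occur in Ref. 4 (Remark 5 and Eqs. (3.11)–(3.13) there). So do the integral equation for $Y$ and a more general form of our variance bound. Treating the error as a linear transform of the partial sums plus a remainder is classical; see Refs. 8 and 10, and Zhang$^{(13)}$ for a recent instance. Our block estimate is a one-scale version of Young's$^{(12)}$ estimate for Stieltjes sums, and absorbing a running maximum is a standard device. The simplification comes from applying these ideas to the unweighted sum $R_n$ before anything is known about the size of $v_k$. We know Ref. 2 only from its abstract and Ref. 11 only from the account in Ref. 4, so our comparisons of method and exponent are with Ref. 4 alone.

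Section 2 fixes the notation and hypotheses. Section 3 states the theorem and reduces it to a deterministic proposition, which is proved in Section 4. Section 5 contains two examples on the role of the assumptions.

## 2. NOTATION, CONDITIONS, AND AN EXAMPLE

Let $\{A_k\}$ be random symmetric, positive semi-definite $d\times d$ matrices, let $\{b_k\}$ be random vectors in $\mathbb R^d$, and let $\{h_k\}$ solve Eq. (1.1) from a given $h_1$. We work on the probability space that carries the approximation in (C1) below. Given a nonrandom invertible matrix $A_*$ and a nonrandom vector $b_*$, put $h_*=A_*^{-1}b_*$, $v_k=h_k-h_*$ and $z_k=b_k-A_kh_*$. Then

$$v_{k+1}=v_k+\frac1k(z_k-A_kv_k)\qquad\text{for}\quad k=1,2,3,\ldots \tag{2.1}$$

The following notation is used throughout:

- $|x|$ is the Euclidean norm, $\|A\|$ is the operator norm, and $r^A=\exp(A\log r)$ for $r>0$.
- $a\ll b$ means $|a|\le cb$, where $c$ does not depend on any time variable or index. In almost sure statements $c$ may depend on $\omega$.
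- $\bar A_k=A_k-A_*$ and $H=I-A_*$.
- $Z_n=\sum_{k=1}^nz_k$ and $M_n=\sum_{k=1}^n\bar A_k$, with $Z_0=0$ and $M_0=0$.

Let $F$ be a continuous, nonrandom function from $[0,\infty)$ to the square matrices of order $d^2+d$, with $F_0=0$ and finite variation on compact intervals. The equation $G_t=I+\int_0^tdF_s\,G_s$ has a unique continuous solution, which is invertible and has finite variation on compact intervals (see Protter$^{(6)}$ and Section 2 of Ref. 4). For $0\le s\le t$ put $\mathscr E(t,s)=G_tG_s^{-1}$, and define

$$a_0=\sup_{0\le s\le t\le s+1}\|\mathscr E(t,s)\|,\qquad a_p=\sup_{u\ge0}\big\|\mathscr E(\lceil u\rceil+p,u)-\mathscr E(\lceil u\rceil+p-1,u)\big\|\quad(p\ge1).$$

We require

$$\alpha_n:=a_0+a_1+\cdots+a_n\ll1+\log n\qquad\text{for}\quad n=1,2,3,\ldots \tag{2.2}$$

The hypotheses are the following.

**(C1).** Let $X$ be the pathwise unique continuous solution of

$$X_t=BW_t+\int_0^tdF_s\,X_s, \tag{2.3}$$

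where $F$ satisfies Eq. (2.2), $W$ is a finite-dimensional Brownian motion with $W_0=0$, and $B$ is a constant matrix. Write $X^z_t$ for the first $d$ coordinates of $X_t$, and $X^A_t$ for the remaining ones arranged as a $d\times d$ matrix. For some $0<\gamma\le\frac12$,

$$|Z_{\lfloor t\rfloor}-X^z_t|+\|M_{\lfloor t\rfloor}-X^A_t\|\ll t^{1/2-\gamma}\qquad\text{for all}\quad t>0\quad\text{a.s.}$$

**(C2).** The smallest eigenvalue $\lambda$ of $A_*$ exceeds $\frac12$.

**Remark 1.** Equation (2.2) is equivalent to the first two of the three conditions that define the class $\mathscr M$ in Ref. 4. We do not use the third. Otherwise the hypotheses are those of Ref. 4. They imply that $A_*$ is symmetric, as will be seen in Section 3.1.

**Remark 2.** The approximating Gaussian process is

$$Y_t=\int_0^t\Big(\frac{s+1}{t+1}\Big)^{A_*-I}dX^z_s=(t+1)^H\int_0^t(s+1)^{-H}\,dX^z_s. \tag{2.4}$$

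By the product rule, its continuous version satisfies

$$Y_t=X^z_t+H\int_0^t\frac{Y_s}{s+1}\,ds\qquad\text{for all}\quad t\ge0\quad\text{a.s.} \tag{2.5}$$

This is the only property of $Y$ that we use.

**Example 1.** Take $d=1$, $A_k=A_*=1$, $F=0$, $X^A=0$, and let $X^z=W$ be a scalar Brownian motion. For $0<\gamma<\frac12$, choose $z_k$ so that $Z_n=W_n+n^{1/2-\gamma}$. Then (C1) and (C2) hold, $Y=W$, and $nv_{n+1}=Z_n$. Hence $nv_{n+1}-Y_n=n^{1/2-\gamma}$, so in general the iterates cannot be approximated by $Y$ with a better exponent than the one in (C1).

## 3. THE ALMOST SURE INVARIANCE PRINCIPLE FOR $\{v_k,\ k=1,2,3,\ldots\}$

**Theorem 1.** Assume (C1) and (C2), and let $\delta\le\gamma$ satisfy $0<\delta<\min\{\frac16,\lambda-\frac12\}$. Then, with $Y$ as in Eq. (2.4),

$$\big|\lfloor t\rfloor v_{\lfloor t\rfloor+1}-Y_t\big|\ll t^{1/2-\delta}\qquad\text{for all}\quad t\ge0\quad\text{a.s.}$$

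**Remark 3.** Theorem 1 and Remark 3 of Ref. 4 give this bound for $\delta\le\gamma/8$ with $0<\delta<\lambda-\frac12$. Since $\gamma/8\le\frac1{16}$, all these values are included. If $\gamma<\min\{\frac16,\lambda-\frac12\}$, we may take $\delta=\gamma$, which is best possible by Example 1. We do not claim that $\frac16$ is optimal.

### 3.1. Proof of Theorem 1

*Proof.* Put $\theta=\frac12-\delta$. Then $\frac13<\theta<\frac12$, $\theta\ge\frac12-\gamma$ and $\theta>1-\lambda$. Fix an $\omega$ for which (C1), Eq. (2.5) and the conclusions of Lemma 1 below hold, the latter with $\varepsilon=\theta-\frac13$. By (C1) and Lemma 1(a),

$$|Z_n-Z_m|+\|M_n-M_m\|\ll n^\theta+n^{\theta-1/3}(n-m)^{1/2}\qquad\text{for integers}\quad0\le m<n. \tag{3.1}$$

Taking $m=0$ gives $|Z_n|+\|M_n\|\ll n^{2/3}$. In particular, $A_*=\lim n^{-1}\sum_{k\le n}A_k$ is symmetric. If instead $m=i^3<n\le(i+1)^3$ with $i\ge1$, then $n\le8i^3$ and $n-m\le7i^2$, so the right side of Eq. (3.1) is $\ll i^{3\theta}$. Finally, (C1) gives $|Z_{\lfloor t\rfloor}-X^z_t|\ll(t+1)^\theta$.

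These are the hypotheses of Proposition 1 in Section 4, with $x=X^z$ and $y=Y$. The proposition gives the theorem for $t\ge1$. For $0\le t<1$, the quantity to be bounded is $|Y_t|$, and Eq. (2.5) and Lemma 1(b) give

$$|Y_t|\le|X^z_t|+t\,\|H\|\max_{s\le1}|Y_s|\ll t^\theta.\qquad\square$$

### 3.2. Gaussian Bounds Used for Theorem 1

**Lemma 1.** Let $X$ solve Eq. (2.3), where $F$ satisfies Eq. (2.2). For each $\varepsilon>0$ and $0<\theta<\frac12$, almost surely:

(a) $|X_n-X_m|\ll n^\varepsilon(n-m)^{1/2}$ for all integers $0\le m<n$;

(b) $|X_t|\ll t^\theta$ for all $0\le t\le1$.

*Proof.* (a) By the product rule, $G_t\int_0^tG_s^{-1}B\,dW_s$ solves Eq. (2.3), so it equals $X_t$. Set $\mathscr E(t,s)=0$ for $s>t$ and $a_p=0$ for $p<0$. Then

$$X_n-X_m=\int_0^nK(s)B\,dW_s,\qquad K(s)=\mathscr E(n,s)-\mathscr E(m,s).$$

The definition of $a_p$ gives $\|\mathscr E(j,s)-\mathscr E(j-1,s)\|\le a_{j-\lceil s\rceil}$ for all integers $j\ge1$ and all $s>0$. Hence

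$$\|K(s)\|\le\sum_{j=m+1}^na_{j-\lceil s\rceil}\qquad\text{for}\quad0<s\le n.$$

This sum is at most $\alpha_n$, and its integral over $(0,n]$ is at most $(n-m)\alpha_n$. Therefore $\int_0^n\|K(s)\|^2ds\le(n-m)\alpha_n^2$.

By Eq. (2.2), each coordinate of $X_n-X_m$ is thus a centered Gaussian variable with variance at most $c(n-m)(1+\log n)^2$, for a nonrandom $c>0$. The probability that its absolute value exceeds $n^\varepsilon(n-m)^{1/2}$ is at most

$$2\exp\Big(-\frac{n^{2\varepsilon}}{2c(1+\log n)^2}\Big).$$

This is summable over all pairs $m<n$, and the Borel–Cantelli lemma gives (a).

(b) Choose $0<\tau\le1$ so that the variation of $F$ on $[0,\tau]$, in operator norm, is at most $\frac12$. For $t\le\tau$, Eq. (2.3) and the Hölder continuity of $W$ give $\max_{s\le t}|X_s|\le2\max_{s\le t}|BW_s|\ll t^\theta$. On $[\tau,1]$, the path of $X$ is bounded. $\square$

## 4. A DETERMINISTIC APPROXIMATION FOR $\{v_k,\ k=1,2,3,\ldots\}$

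Nothing in this section is random, and (C1) and (C2) are not assumed.

**Proposition 1.** Let $\{v_k\}$ satisfy Eq. (2.1) with symmetric, positive semi-definite $A_k$. Let $A_*$ be symmetric with smallest eigenvalue $\lambda$, and let $\frac13<\theta<\frac12$ satisfy $\theta>1-\lambda$. Let $x,y:[0,\infty)\to\mathbb R^d$ be locally bounded Borel functions with $y_t=x_t+H\int_0^ty_s(s+1)^{-1}ds$ for all $t\ge0$. Suppose that:

(a) $|Z_{\lfloor t\rfloor}-x_t|\ll(t+1)^\theta$ for $t\ge0$;

(b) $|Z_n|\ll n^{2/3}$ for $n\ge1$;

(c) $|Z_n-Z_m|+\|M_n-M_m\|\ll i^{3\theta}$ for integers $i\ge1$ and $m=i^3\le n\le(i+1)^3$.

Then $|\lfloor t\rfloor v_{\lfloor t\rfloor+1}-y_t|\ll(t+1)^\theta$ for all $t\ge0$.

*Proof.* For $n\ge0$, define

$$R_n=\sum_{k=1}^n\bar A_kv_k,\qquad N_n=1+\max_{1\le k\le n+1}k^{1/3}|v_k|.$$

Equation (2.1) can be written as $kv_{k+1}-(k-1)v_k=z_k+(I-A_k)v_k$. Summing over $k$ gives

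$$nv_{n+1}=Z_n+\sum_{k=1}^n(I-A_k)v_k=Z_n-R_n+H\sum_{k=1}^nv_k. \tag{4.1}$$

*Step 1: a bound for $R_n$.* Let $m=i^3<n\le(i+1)^3$ with $i\ge1$. Then $n-m\le7i^2$, and $|v_k|\le N_n/i$ for $m<k\le n+1$. The norm of a positive semi-definite matrix is at most its trace, so by (c),

$$\sum_{k=m+1}^n\|A_k\|\le\operatorname{tr}\big((n-m)A_*+M_n-M_m\big)\ll i^2. \tag{4.2}$$

The bound $\ll i^2$ then also holds with $\bar A_k$ or $I-A_k$ in place of $A_k$. For $m\le l\le n$, Eq. (4.1) gives

$$m(v_{l+1}-v_{m+1})=Z_l-Z_m+\sum_{k=m+1}^l(I-A_k)v_k-(l-m)v_{l+1}.$$

By (c) and Eq. (4.2), the right side is $\ll i^{3\theta}+N_ni\ll N_ni^{3\theta}$. Hence $|v_{l+1}-v_{m+1}|\ll N_ni^{3\theta-3}$, and

$$|R_n-R_m|\le\|M_n-M_m\|\,|v_{m+1}|+\sum_{k=m+1}^n\|\bar A_k\|\,|v_k-v_{m+1}|\ll N_ni^{3\theta-1}.$$

Since $N_n$ is nondecreasing, adding these bounds over the blocks gives, for every $n\ge1$,

$$|R_n|\ll|R_1|+N_n\sum_{i\le n^{1/3}}i^{3\theta-1}\ll N_nn^\theta. \tag{4.3}$$

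*Step 2: comparison with $y$.* Put $g_t=(t+1)v_{\lfloor t\rfloor+1}-y_t$. For $n=\lfloor t\rfloor$, we have $\int_0^tv_{\lfloor s\rfloor+1}\,ds=\sum_{k=1}^nv_k+(t-n)v_{n+1}$. Equation (4.1) and the equation for $y$ therefore give

$$g_t-H\int_0^t\frac{g_s}{s+1}\,ds=(Z_n-x_t)-R_n+\big(I+(t-n)A_*\big)v_{n+1}.$$

By (a), Eq. (4.3) and $|v_{n+1}|\le N_n$, the right side is $\ll N_{\lfloor t\rfloor}(t+1)^\theta$. Lemma 2 below, with $\beta=\theta$, now yields

$$|g_t|\ll N_{\lfloor t\rfloor}(t+1)^\theta\qquad\text{for all}\quad t\ge0. \tag{4.4}$$

*Step 3: $N_n$ is bounded.* By (a) and (b), $|x_t|\ll(t+1)^{2/3}$, so Lemma 2 with $\beta=\frac23$ gives $|y_t|\ll(t+1)^{2/3}$. Together with Eq. (4.4), this gives a constant $c$ such that, for all integers $l\ge0$,

$$(l+1)^{1/3}|v_{l+1}|=(l+1)^{-2/3}|y_l+g_l|\le c+cN_l(l+1)^{\theta-2/3}.$$

Choose $n_0$ so that $c(l+1)^{\theta-2/3}\le\frac12$ for $l\ge n_0$. Taking the maximum over $n_0\le l\le n$, we find $N_n\le N_{n_0}+c+\frac12N_n$ for $n\ge n_0$. Thus $N_n$ is bounded, and Eq. (4.4) gives

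$$|\lfloor t\rfloor v_{\lfloor t\rfloor+1}-y_t|\le|g_t|+2|v_{\lfloor t\rfloor+1}|\ll(t+1)^\theta.\qquad\square$$

It remains to prove the linear estimate used in Steps 2 and 3.

**Lemma 2.** Let $A_*$ be symmetric with smallest eigenvalue $\lambda$, and let $\beta>1-\lambda$. Suppose that $f,g$ are locally bounded Borel functions with $g_t=f_t+H\int_0^tg_s(s+1)^{-1}ds$ for all $t\ge0$. If $|f_t|\le L_t(t+1)^\beta$ with $L$ nondecreasing, then

$$|g_t|\le\Big(1+\frac{\|H\|}{\beta+\lambda-1}\Big)L_t(t+1)^\beta\qquad\text{for all}\quad t\ge0.$$

*Proof.* The function $(t+1)^{-H}(g_t-f_t)$ is locally absolutely continuous, vanishes at $0$, and has derivative $H(t+1)^{-H-I}f_t$ almost everywhere. Hence

$$g_t=f_t+H\int_0^t\Big(\frac{t+1}{s+1}\Big)^{H}\frac{f_s}{s+1}\,ds.$$

Since $H$ is symmetric with largest eigenvalue $1-\lambda$, we have $\|r^H\|=r^{1-\lambda}$ for $r\ge1$. The norm of the integral is therefore at most

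$$L_t(t+1)^{1-\lambda}\int_0^t(s+1)^{\beta+\lambda-2}\,ds\le\frac{L_t(t+1)^\beta}{\beta+\lambda-1}.\qquad\square$$

## 5. TWO FURTHER EXAMPLES

The first example concerns the restriction involving $\lambda$ in Theorem 1. The second shows why Lemma 1 must control the increments of $X$ as well as its growth.

**Example 2.** Take $d=1$, $A_k=A_*=\lambda\in(\frac12,1)$, $z_k=0$, $v_1=1$, $F=0$ and $B=0$. Then (C1) holds for every $\gamma$, and $Y=0$, while

$$nv_{n+1}=n\prod_{k=1}^n\Big(1-\frac\lambda k\Big)\sim\frac{n^{1-\lambda}}{\Gamma(1-\lambda)}.$$

The conclusion of Theorem 1 therefore fails for every $\delta>\lambda-\frac12$.

**Example 3.** Take $d=1$, $A_*=1$, $A_k=1+(-1)^k$ and $v_k=(-1)^kk^{-1/2}$, and define $z_k$ by Eq. (2.1). Then $H=0$, $M_n$ is bounded, and $R_n=\sum_{k\le n}k^{-1/2}\sim2\sqrt n$. By Eq. (4.1), $Z_n=nv_{n+1}+R_n\ll\sqrt n$. With $x_t=y_t=Z_{\lfloor t\rfloor}$ and any $\theta\in(\frac13,\frac12)$, every hypothesis of Proposition 1 holds except the bound on $Z_n-Z_m$ in (c). Yet $nv_{n+1}-y_n=-R_n\sim-2\sqrt n$, so that bound cannot be omitted.
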